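# A Short Proof of the Weight-Scaling Bound for Imperfect Assignments

Claude

*Autonomous unpublished manuscript*

**Keywords:** assignment problem; imperfect matching; unbalanced bipartite graph; weight scaling

## Abstract

Let $G$ be a bipartite graph with $m$ edges and no isolated vertices, whose edge costs are integers of magnitude at most $C>1$. Given a target $t\ge1$, let $s$ be the smaller of $t$ and the maximum size of a matching in $G$. Ramshaw and Tarjan showed that a min-cost matching of size $s$, with integral prices that certify it, can be computed deterministically in time $O(m\sqrt{s}\log(sC))$ and space $O(m)$.

We give a short proof of their theorem. The tolerance for net costs is placed in the window $[1,2]$, away from zero. Doubling the prices then prepares the next scaling phase, and the square-root bound follows from one inequality that counts only the arcs of the previous flow. The algorithm has two invariants and uses no blocking flows and no maximum-matching routine. The only result that we quote is the running time of Dijkstra's algorithm with buckets.

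## Chapter 1. Introduction

Let $G=(X,Y;E)$ be a bipartite graph with $m\ge1$ edges and no isolated vertices. Its parts may differ greatly in size; we write $n:=\max(|X|,|Y|)$ and $r:=\min(|X|,|Y|)$. Each edge has an integral cost of magnitude at most $C$, where $C>1$ is an integer. A matching costs the sum of the costs of its edges, and $\nu(G)$ is the largest size of a matching. We study the following problem.

**Imperfect Assignments (ImpA).** Given $G$ and an integer $t\ge1$, find a cheapest matching among those of size $s:=\min(t,\nu(G))$.

The main theorem of Ramshaw and Tarjan [10, Prop 9-7] solves **ImpA** in time $O(m\sqrt s\log(sC))$ and space $O(m)$. Their algorithm also returns integral prices that certify its answer. We reprove all of this as Prop 4-2. As usual, arithmetic on integers of $O(\log(mC))$ bits takes unit time.

### 1.1 Known algorithms

For perfect matchings in balanced graphs, Gabow and Tarjan [4] achieved time $O(m\sqrt n\log(nC))$. Orlin and Ahuja [9] matched that bound with scaling phases that begin with an auction and end with shortest augmenting paths. For maximum-weight matchings, Kao, Lam, Sung, and Ting [8] replaced $n$ by $r$, using repeated calls to Gabow-Tarjan.

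Ramshaw and Tarjan obtained a bound in terms of $s$ by working in a network with a source and a sink. Their algorithm starts with Hopcroft-Karp, maintains five invariants, and augments along maximal sets of compatible paths.

Goldberg, Hed, Kaplan, and Tarjan [5] later analyzed the blocking-flow and push-relabel forms of cost scaling in unit-capacity networks, and they derived the same bound from that analysis. Theirs is the simplest earlier proof that we know. In comparing with it, we follow the account for matchings given by Agarwal, Chang, and Xiao [1, Section 3].

Recent algorithms for general min-cost flow, such as the randomized near-linear one of Wice [11], are faster when $s$ is large. They need far more machinery, and their bounds carry extra factors that depend on $n$.

### 1.2 Shortening the proof

A scaling phase must show that, once prices have risen by about $\sqrt s$, only $O(\sqrt s)$ units of flow remain to be routed. The proof in [1, 5] gets there in several steps:

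1. Reprice the network and repair the old flow, bounding the excess that this creates.
2. Deduce that every intermediate pseudoflow uses $O(s)$ arcs.
3. Form the level cuts of the price increases, and show that each cut bounds the remaining excess.
4. Show that each relevant arc crosses few of these cuts, and average over the cuts.

We need none of these steps. We require idle arcs to have net cost at least 1 and saturated arcs to have net cost at most 2. After doubling, an idle arc has net cost at least 2, so it has gained no net cost at any later moment of the phase at which it is saturated. Only the arcs of the old flow are left to count, and the bound takes three lines (Prop 3-1). We never estimate the initial excess or the size of an intermediate pseudoflow. Nothing but prices passes between phases, and the first phase needs no initial flow.

The other ingredients are known. Bit scaling with a one-sided tolerance comes from Gabow and Tarjan [4]. The local moves are those of Bertsekas [2] and of Goldberg and Tarjan [7]. Capping those moves and finishing with augmenting paths follows Orlin and Ahuja [9] and Goldberg, Plotkin, and Vaidya [6]. Comparing two flows under two sets of prices is the idea behind the inflation bound of [10]. From [10] we also take the final rounding of prices and much of our vocabulary. Our contribution is the placement of the window and the shorter analysis that results.

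## Chapter 2. Matchings, flows, and prices

### 2.1 Padding the graph

We do not know $s$ in advance, but a standard padding trick makes that harmless. In time $O(m)$, greedily build a maximal matching, say of size $g$. Its $2g$ vertices touch every edge, so $g\le\nu(G)\le2g$. Setting $k:=\min(t,2g)$, we have
$$s=\min(k,\nu(G))\qquad\text{and}\qquad s\le k\le2s.$$
Form $G^+$ by adding $k$ disjoint *padding edges* on $2k$ new vertices, each of cost $2kC$.

**Prop 2-1.** *The graph $G^+$ has a matching of size $k$. In any cheapest such matching, the edges of $G$ form a min-cost matching of size $s$.*

*Proof.* The matchings of size $k$ in $G^+$ are obtained by taking any matching of $G$, of any size $j\le s$, and adding $k-j$ padding edges. If $j<s$, switching to a matching of $G$ of size $s$ costs at most $(s+j)C<2kC$ and saves at least one padding edge. So an optimum has $j=s$, and all matchings with $j=s$ pay the same for their padding. □

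### 2.2 Building the network

The network $N$ has the vertices of $G^+$ as nodes, together with a source $\vdash$ and a sink $\dashv$. Each edge $(x,y)$ becomes an arc $x\to y$ of the same cost. We add an arc $\vdash\to x$ for each left vertex $x$ and an arc $y\to\dashv$ for each right vertex $y$, all of cost zero. Call this cost function $c$. The network has $O(m)$ nodes and arcs.

The *layer* $\lambda(v)$ is 0 at the source, 1 at left vertices, 2 at right vertices, and 3 at the sink. Every arc advances by one layer.

Let $F$ be any set of arcs. We call its arcs *saturated* and the others *idle*. The *excess* $e_F(v)$ is the number of saturated arcs entering $v$ minus the number leaving $v$, with $k$ added at the source and $k$ subtracted at the sink. A node is a *surplus* if its excess is positive and a *deficit* if its excess is negative.

We call $F$ a *flow* when every excess is zero. The excesses sum to zero, so any set without surpluses is a flow. Flows correspond to matchings of size $k$ in $G^+$, with equal costs, and **every flow has exactly $3k$ arcs**.

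Given integral arc costs $w$ and integral node *prices* $p$, the *net cost* of an arc is
$$w_p(u\to v):=w(u\to v)-p(u)+p(v).$$
We extend functions on arcs to sets of arcs by summing. For any set $F$ and any flow $F_0$, we have
$$\sum_v e_F(v)\,p(v)=(w_p-w)(F)-(w_p-w)(F_0).\tag{2-2}$$
Indeed, the coefficient of $p(v)$ on the right is $e_F(v)-e_{F_0}(v)=e_F(v)$. If $F$ is also a flow, the left side vanishes. Thus prices do not affect which flows are cheapest.

### 2.3 Placing the window

**Definition 2-3.** Prices $p$ *fit* a set $F$, for the costs $w$, when $w_p\ge1$ on every idle arc and $w_p\le2$ on every saturated arc.

We restate this in terms of lengths. Each arc $a=u\to v$ gives one directed *link*:

- If $a$ is idle, the link is $u\Rightarrow v$, of length $w_p(a)-1$.
- If $a$ is saturated, the link is $v\Rightarrow u$, of length $2-w_p(a)$.

So $p$ fits $F$ exactly when all lengths are nonnegative. We use two operations, whose effects can be read off from these formulas.

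- *Raising* the price of a node by 1 shortens each link that leaves it by 1 and lengthens each link that enters it by 1.
- *Flipping* a link switches its arc between idle and saturated. This moves one unit of excess from the link's tail to its head, reverses the link, and changes its length from $\ell$ to $1-\ell$.

## Chapter 3. The scaling phase *Refine*

Call integral costs $w$ *primed* if there is a flow $F_0$ such that
$$w\le5\text{ on }F_0\qquad\text{and}\qquad w\ge2\text{ off }F_0.$$
Given primed costs, the procedure in Figure 3.1 finds a flow and prices that fit it. The flow $F_0$ appears only in the analysis.

```
Refine(w)
    p := 0;  F := {arcs a with w(a) ≤ 1};  K := ⌈√k⌉;
  local stage:
    while some surplus v has p(v) < K do
        if a link of length 0 leaves v then flip that link
        else raise p(v) by 1 fi;
    od;
  global stage:
    while some surplus σ remains do
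        let d denote distance from σ, and find a nearest deficit δ;
        raise each p(v) by max(0, d(δ) − d(v));
        flip the links of a simple shortest path from σ to δ;
    od;
    return (F, p);
```

*Figure 3.1: One scaling phase*

We maintain two invariants, both of which clearly hold at the start.

**I1** Every link has nonnegative length; that is, $p$ fits $F$.

**I2** All prices are nonnegative, and every deficit has price zero.

### 3.1 Bounding the inflation

**Prop 3-1.** *If $w$ is primed and **I1** and **I2** hold, then*
$$\sum_{v\text{ a surplus}}e_F(v)\,p(v)\le12k.$$

*Proof.* By **I2** and (2-2), the sum equals $(w_p-w)(F\setminus F_0)+(w-w_p)(F_0\setminus F)$. On $F\setminus F_0$ we have $w_p\le2\le w$, so the first term is at most zero. On $F_0\setminus F$ we have $w\le5$ and $w_p\ge1$, so the second term is at most $4|F_0|=12k$. □

### 3.2 The local stage

**Prop 3-2.** *For primed costs, the local stage preserves the invariants, takes time $O(m\sqrt k)$, and leaves a total excess of at most $12\sqrt k$ at the surpluses.*

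*Proof.* A flip turns length 0 into length 1, and a node is raised only when all links leaving it have length at least 1. So **I1** is preserved. Only a surplus is ever raised or loses a unit of excess. Hence no deficit is raised and no new deficit appears, which preserves **I2**.

While $p(v)$ stays fixed, $v$ acquires no new outgoing link of length 0: flips create only links of length 1, and raising another node cannot shorten a link that leaves $v$. So one pass through the arcs incident to $v$, resumed each time where it stopped, finds all of the flips that $v$ makes at that price. When the pass is exhausted, $v$ can be raised. Each node makes at most $K$ passes. Keeping the surpluses of price below $K$ on a list, we spend time $O(mK)$ in all.

At the end, every surplus has price $K$. By Prop 3-1, their total excess is at most $12k/K\le12\sqrt k$. □

### 3.3 The global stage

Here we use Dijkstra's algorithm with Dial's buckets [3]. In a digraph with $O(m)$ nodes and links and with nonnegative integral lengths, it finds all nodes within distance $\Lambda$ of a given node, with their distances and shortest paths, in time and space $O(m+\Lambda)$.

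**Prop 3-3.** *For primed costs, each iteration of the global stage reaches a deficit within distance $12k$, preserves the invariants, takes time $O(m)$, and lowers the total excess at the surpluses by 1.*

*Proof.* Let $D$ be the distance from $\sigma$ to the nearest deficit, with $D=\infty$ if none is reachable. Take any integer $\theta$ with $0\le\theta\le D$, and consider raising each price $p(v)$ by $\max(0,\theta-d(v))$. A link $u\Rightarrow v$ of length $\ell$ gets the new length
$$\ell+\min(\theta,d(u))-\min(\theta,d(v)).\tag{3-4}$$
This is nonnegative, since $\ell\ge0$ and $d(v)\le d(u)+\ell$. No deficit is raised, so both invariants hold afterward. The surplus $\sigma$ then has price at least $\theta$, and Prop 3-1 gives $\theta\le12k$. Since $\theta$ was arbitrary, $D\le12k$. Dial's method with $\Lambda=12k=O(m)$ therefore finds all of the distances that we need.

The algorithm uses $\theta=D$. By (3-4), this brings every link on the shortest path to length 0, so flipping those links preserves **I1**. The flips move one unit of excess from $\sigma$ to $\delta$ and change no other excess, so **I2** is preserved as well. □

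Props 3-2 and 3-3 limit the global stage to $12\sqrt k$ iterations, each of which raises any price by at most $12k$. When it ends, no surplus remains. We have proved the following.

**Corollary 3-5.** *Given primed costs, Refine returns a flow and prices that fit it, in time $O(m\sqrt k)$ and space $O(m)$. Those prices are $O(k^{3/2})$.*

## Chapter 4. Assembling the algorithm

### 4.1 Scaling the costs

Set $L:=3k+1$, and let $B$ be the least integer with $2^B>2kCL$, so that $B=O(\log(sC))$. For $0\le i\le B$, define the arc costs $c_i:=\lfloor Lc/2^i\rfloor$. On every arc, we have
$$c_B\in\{-1,0\},\qquad c_i-2c_{i+1}\in\{0,1\},\qquad c_0=Lc.$$
Figure 4.1 reveals these costs one bit at a time.

```
Assign(G, t)
    pad G and build the network N;
    P := 2λ;
    for i from B − 1 down to 0 do
        w := the net costs of c_i under the prices 2P;
        (F, p) := Refine(w);
        P := 2P + p;
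    od;
    round P as in Section 4.2 and discard the padding;
```

*Figure 4.1: The complete algorithm*

**Prop 4-1.** *Every call to Refine receives primed costs. After the last call, $P$ fits the flow $F$ for the costs $Lc$.*

*Proof.* Under the initial prices $P=2\lambda$, we have $(c_B)_P=c_B+2\in\{1,2\}$ on every arc. So $P$ fits every flow for the costs $c_B$, and a flow exists by Prop 2-1.

Suppose inductively that $P$ fits a flow $F_0$ for the costs $c_{i+1}$. On each arc, $w$ exceeds $2(c_{i+1})_P$ by 0 or 1. Hence $w\le5$ on $F_0$ and $w\ge2$ off $F_0$, so $w$ is primed. Since $w_p=(c_i)_{2P+p}$, Corollary 3-5 shows that $2P+p$ fits the new flow for the costs $c_i$. □

### 4.2 Rounding the prices

Prices $\pi$ are *proper* for a flow when $c_\pi\ge0$ on its idle arcs and $c_\pi\le0$ on its saturated arcs. Such a flow minimizes $c_\pi$ over all sets of arcs, so by (2-2) it minimizes $c$ over all flows. We obtain proper prices by the shifted rounding of [10, Section 6.3].

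Put $Q:=P-\lambda$, which lowers every net cost by 1. By Prop 4-1, each arc $a=u\to v$ satisfies
$$\begin{aligned}Lc(a)+Q(v)&\ge Q(u)&&\text{if }a\text{ is idle},\\ Lc(a)+Q(v)&\le Q(u)+1&&\text{if }a\text{ is saturated}.\end{aligned}$$
Choose $j\in\{0,\dots,L-1\}$ so that $L$ does not divide $Q(u)+1+j$ for any tail $u$ of a saturated arc. Each of the $3k$ saturated arcs excludes one value, and $L>3k$. So such a $j$ exists, and marking the excluded values finds one in time $O(k)$. Define
$$\pi(v):=\lfloor(Q(v)+j)/L\rfloor.$$

In both inequalities, add $j$ to each side, divide by $L$, and take floors. The left sides become $c(a)+\pi(v)$. The right sides both become $\pi(u)$, the second by our choice of $j$. Thus $\pi$ is proper for $F$.

### 4.3 Finishing the analysis

**Prop 4-2 (the Ramshaw-Tarjan theorem).** *Let $G$ be a bipartite graph with $m\ge1$ edges, no isolated vertices, and integral costs of magnitude at most $C>1$. Given $t\ge1$, Assign deterministically computes a min-cost matching of size $s=\min(t,\nu(G))$ in time $O(m\sqrt s\log(sC))$ and space $O(m)$. It also computes integral prices that are proper for the corresponding flow in the unpadded network of $G$.*

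*Proof.* By Section 4.2, the final flow is min-cost. By Prop 2-1, its edges in $G$ form a min-cost matching of size $s$. Deleting the padding vertices changes neither the status nor the net cost of any remaining arc, so $\pi$ stays proper.

There are $O(\log(sC))$ phases. Since $k\le2s$, each takes time $O(m\sqrt s)$ by Corollary 3-5, and each reuses the same $O(m)$ space. Padding and rounding take time $O(m)$. Finally, $2^B=O(k^2C)$ and all prices are $O(2^Bk^{3/2})$, so every cost, price, and length has $O(\log(sC))$ bits. □

## Chapter 5. Closing remarks

Within a single phase, the window $[1,2]$ is equivalent to the familiar window $[0,1]$, through the substitution $Q=P-\lambda$. The difference shows up between phases, where doubling $P$ amounts to replacing $Q$ by $2Q+\lambda$.

The earlier proofs also raise prices layer by layer at the start of a phase [1, Section 3.2; 10, Section 7.4]. They do so to bring the idle arcs up to the bottom of the new window, which restores their invariant. Our doubling brings the idle arcs up to the top of the window. That is why the first term in the proof of Prop 3-1 can be discarded, however many arcs are saturated at the time. The second term involves only the $3k$ arcs of one flow, so the sizes of $X$ and $Y$ never enter the square root.
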